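# Thresholds of absorbing sets and the complete Min-Sum decoder: a critical saturation level for column weight three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether deactivating the small sets of a Low Density Parity Check code, one at a time, protects the complete decoder. We study parallel Min-Sum decoding on the binary symmetric channel, with bounded check degrees, extrinsic messages saturated at $1$ and channel values saturated at $L<1$. We extend the threshold of Tomasoni, Bellini and Ferrari from elementary absorbing sets to all sets of variable nodes. For column weight three, the answer changes at $L=1/3$. If $L>1/3$, the decoder corrects $\Omega(s)$ errors on every graph whose sets of size at most $s$ are all deactivated. If $L<1/3$, there are regular codes of large enough check degree in which all sets up to linear size are deactivated, and yet a bounded number of errors is never corrected.

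We also find a sharp topological condition for column weight three. If every set of $a\le s$ variable nodes has at least $\beta a$ checks of degree one, with $\beta>1/2$, a small enough $L$ corrects $\Omega(s)$ errors. With $\beta=1/2$ this guarantee fails for every $L<1$.

## I. Introduction

Error floors of Low Density Parity Check (LDPC) codes are commonly attributed to small subgraphs, known as trapping sets [2] or Absorbing Sets (ASs) [3]. The usual analysis cuts one such set out of the Tanner graph and replaces the rest of the decoder by a model [4]–[6].

In [1], Tomasoni, Bellini and Ferrari assume that every message entering an elementary AS is correct and saturated. They prove that the AS has a threshold $\tau$ under Min-Sum (MS) decoding. If extrinsic messages are saturated at $1$ and channel Log Likelihood Ratios (LLRs) at $L<-\tau$, the AS cannot trap the decoder. This suggests a design rule: remove the sets with a large threshold, and deactivate the others by lowering $L$. The assumption on the entering messages is supported in [1] by simulation. It can fail if the errors spread from one set to the next.

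Guarantees for the complete decoder come from expander arguments [7], [8], which need more expansion than column weights three and four can offer. In [9] these arguments are applied to decoders with two saturation levels, and they keep the wrong messages confined for large enough column weight. In [10] density evolution with saturation is shown to be stable from column weight three on, a statement about ensemble averages. The Gallager A decoder cannot correct a linear number of errors with column weight three [11]. Expansion above $2/3-1/(6d)$, for column weight $d$, suffices for the erasure-based algorithm of [12].

In this paper we determine when the design rule of [1] is valid for the complete decoder. We use the parallel schedule, bounded check degrees and the Binary Symmetric Channel (BSC). We apply the rule to all small sets, elementary or not. For column weight three the results are the following.

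- If $L>1/3$, the rule is valid on every graph: deactivating all sets of size at most $s$ guarantees the correction of $\Omega(s)$ errors (Theorem V.1).
- If $L<1/3$, the rule fails. For large enough check degree and any girth, there are regular codes in which all sets up to linear size are deactivated, and a bounded number of errors starts a pulse that travels around the graph forever (Theorem VII.1).
- If every set of $a\le s$ variable nodes has at least $\beta a$ checks of degree one, with $\beta>1/2$, then a small enough $L$ corrects $\Omega(s)$ errors in $O(\log s)$ iterations (Theorem V.2). With $\beta=1/2$, no $L<1$ gives such a guarantee (Theorem VII.2).

The value $1/3$ has a simple origin. Deactivation forces more than $L$ checks of degree one per variable node, while a disturbance can cross correctly received nodes only where this ratio is at most about $(1-L)/2$. The levels $7/15$ and $7/31$ used in [1] lie on opposite sides of $1/3$.

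The positive results hold for every column weight $d\ge3$, with $1/3$ and $1/2$ replaced by $(d-2)/3$ and $(d-2)/2$. Sharpness is proved only for $d=3$, and the case $L=1/3$ is left open.

Section II describes the decoder, and Section III defines the threshold of an arbitrary set. Section IV bounds the spreading of errors, and Section V derives the guarantees. Section VI builds limit cycles, which Section VII uses to prove sharpness. Section VIII gives further consequences, and Section IX concludes.

## II. System model and definitions

The Tanner graph has $n$ Variable Nodes (VNs) of degree $d\ge 3$, Check Nodes (CNs) of degree at most $D$, and no parallel edges. Two VNs are at distance one if they share a CN, so a ball of radius $r$ contains at most $(dD)^r$ VNs. By symmetry, we assume that the all-zero codeword is sent. The channel LLRs satisfy $|\lambda_v|\le L$, with $0<L<d-2$. On the BSC, $\lambda_v=-L$ if $v$ is in error and $\lambda_v=L$ otherwise.

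Let $\mathrm{sat}(\cdot)$ denote clipping to $[-1,1]$. The decoder starts from $x^{(0)}_{vc}=\mathrm{sat}(\lambda_v)$ and computes

$$m^{(k)}_{cv}=\prod_{w\in c\setminus v}\mathrm{sign}\big(x^{(k)}_{wc}\big)\cdot\min_{w\in c\setminus v}\big|x^{(k)}_{wc}\big|,\qquad x^{(k+1)}_{vc}=\mathrm{sat}\Big(\lambda_v+\sum_{c'\ne c}m^{(k)}_{c'v}\Big).$$

A CN with a single neighbor sends $+1$. The decision on $v$ is the sign of $\lambda_v$ at iteration $0$, and the sign of $\lambda_v+\sum_c m^{(k)}_{cv}$ at iteration $k+1$.

We call $y_{vc}=1-x_{vc}\in[0,2]$ the *deficit* of a message. A VN is *disturbed* if it sends a positive deficit, and $\operatorname{supp}y$ is the set of disturbed VNs. The decoder *converges* when this set becomes empty. It then stays empty, and all later decisions are correct.

**Definition II.1.** For a set $S$ of VNs, $b(S)$ is the number of CNs with exactly one neighbor in $S$. The graph is *$(s,\beta)$-expanding* if $b(S)\ge\beta|S|$ whenever $|S|\le s$.

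This is unique-neighbor expansion [13]. For an elementary $(a,b)$ AS, $b(S)=b$.

## III. Thresholds of arbitrary sets and preliminary properties

For a vector $y$ of deficits, define

$$z_{cv}=\max_{w\in c\setminus v}y_{wc},\qquad F_{\boldsymbol\lambda}(y)_{vc}=\min\Big\{2,\Big(\sum_{c'\ne c}z_{c'v}-(d-2+\lambda_v)\Big)^+\Big\},$$

where an empty maximum is $0$. The map is continuous, nondecreasing in $y$ and nonincreasing in the LLRs. We write $F_\lambda$ when all LLRs equal $\lambda$. Bounding a CN by its worst input is a known device; see, e.g., [9], [14].

**Theorem III.1.** *The decoder satisfies $m^{(k)}_{cv}\ge\min_{w\in c\setminus v}x^{(k)}_{wc}$ at every CN of degree at least two. Hence $y^{(k+1)}\le F_{\boldsymbol\lambda}(y^{(k)})$.*

*Proof.* A nonnegative output is the magnitude of some input, so it is at least that input. A negative output requires a negative input, whose magnitude is at least as large. Thus $m_{cv}\ge1-z_{cv}$, and we substitute this in the VN rule. ∎

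We call $y$ a *subsolution* at level $\lambda$ if $y\le F_\lambda(y)$. It is a subsolution *outside $U$* if this inequality holds on the edges of all VNs not in $U$.

**Problem III.1.** Given a nonempty set $S$ of VNs, find

$$\tau(S)=\sup\{\lambda:\ \text{there is a subsolution } y\neq0 \text{ at level }\lambda\text{ with }\operatorname{supp}y\subseteq S\}.$$

We say that $S$ is *deactivated* if $\tau(S)<-L$. For an elementary AS with $d=3$, the substitution $y=1-x$ gives Problem VIII.1 of [1], since the messages sent to unsatisfied CNs play no role. So $\tau(S)$ is then the threshold of [1].

**Theorem III.2.** *If $S\ne\emptyset$ and $b(S)\le L|S|$, then $\tau(S)\ge-L$.*

*Proof.* We first pass to an elementary structure. Build a multigraph on $S\times\{0,1\}$ as follows. If a CN has neighbors $v_1,\dots,v_r$ in $S$, with $r\ge2$, join $(v_i,0)$ to $(v_{i+1},1)$, with indices modulo $r$. If $r=1$, give both copies of $v_1$ a dangling edge. Each copy of a VN now has one edge for each of its CNs.

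Let $E(X)$ be the number of edges with exactly one end in $X$, minus $L|X|$. The whole vertex set has $E\le0$, so $E$ has a nonempty minimizer $X$. For $v\in X$, let $u_v$ count the edges at $v$ that are not internal to $X$. For every $Y\subseteq X$, the inequality $E(X\setminus Y)\ge E(X)$ reads

$$\sum_{v\in Y}(u_v-L)\le\#\{\text{edges between }Y\text{ and }X\setminus Y\}.$$

By Gale's theorem [15], these cut conditions give an antisymmetric flow $f$ on the internal edges, with $|f|\le1$ and net inflow at least $u_v-L$ at each $v$.

Put $y_{w\to v}=1+f(w\to v)$ on internal edges and $0$ elsewhere. The deficits entering $v\in X$ add up to at least $d-L>0$. For an internal edge $vw$, the other deficits entering $v$, minus $d-2-L$, therefore add up to at least $2-y_{w\to v}=y_{v\to w}$. This is the subsolution inequality at level $-L$. Taking the maximum over the two copies of each VN gives a nonzero subsolution supported in $S$. ∎

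## IV. Confinement of the errors

In this Section we show that a disturbance can spread only through sets with few CNs of degree one. For a level $\lambda$, put

$$\mu=d-2+\lambda,\qquad \theta=d-2-\mu/2,$$

and assume $\mu>0$.

For each edge $(v,c)$ with $z_{cv}>0$, fix a *provider*, that is, a VN $w\in c\setminus v$ with $y_{wc}=z_{cv}$. A *trail* is a sequence of edges $(v_1,c_1),\dots,(v_\ell,c_\ell)$ with positive deficits, where $c_{i+1}\ne c_i$ is a CN of $v_i$, and $v_{i+1}$ is the provider of $(v_i,c_{i+1})$. Since $\mu>0$, a trail can be extended whenever the subsolution inequality holds on its last edge.

**Theorem IV.1.** *Let $y$ be a subsolution outside $S$, and take a trail whose VNs are distinct and not in $S$. These VNs lie in a set $A\subseteq\operatorname{supp}y\setminus S$ with the following properties. Every VN of $A$ is reached from $v_1$ by a trail inside $A$. The number $e(A)$ of edges from $A$ to CNs with a single neighbor in $S\cup A$ satisfies*

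$$e(A)\le\theta|A|+2.\tag{1}$$

*If, in addition, $c_1$ has a second neighbor in $A$, and no VN within distance one of $A$ sends a deficit larger than $y_{v_1c_1}$, then*

$$e(A)\le\theta|A|.\tag{2}$$

*Proof.* Start with the VNs of the trail, and call $(v_i,c_i)$ the *output* of $v_i$. An *input* of $v\in A$ is any other edge $(v,c)$ with $z_{cv}>0$. While some input $(v,c)$ has its provider $w$ outside $S\cup A$, add $w$ to $A$, with output $(w,c)$.

Let $a=|A|$ at the end. Each VN other than $v_1$ entered $A$ as the provider of one input, whose value equals the deficit on its output. These $a-1$ inputs are distinct. Let $z_1,\dots,z_r$ be the values of the remaining inputs.

Every output is positive, so it is at most the sum of the inputs of its VN, minus $\mu$. Adding these inequalities and canceling equal terms gives

$$y_{v_1c_1}+\mu a\le z_1+\dots+z_r.\tag{3}$$

The $a-1+r$ inputs, and the $a-1$ outputs other than that of $v_1$, are distinct edges. Each leads to a CN with at least two neighbors in $S\cup A$. Hence $e(A)\le(d-2)a+2-r$. By (3), $r>\mu a/2$, and (1) follows.

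Under the additional assumptions the output of $v_1$ is not counted either, so $e(A)\le(d-2)a+1-r$. Moreover $z_1\le y_{v_1c_1}$, so (3) gives $r-1\ge\mu a/2$. This proves (2). ∎

In the rest of this Section, $q\in\{2,3\}$ and the level is $\lambda_q=(d-2)(1-2/q)$. Then $\theta=(d-2)/q$, and $\mu$ is a multiple of $2/q$. We call $y$ *quantized* if its entries are multiples of $2/q$. The map $F_{\lambda_q}$ preserves this property.

**Theorem IV.2.** *Let the graph be $(s,\beta)$-expanding with $\beta>(d-2)/q$. There is $C=C(d,D,\beta)\ge1$ such that every quantized subsolution $y$ outside $U$, at level $\lambda_q$ and with $|U\cup\operatorname{supp}y|\le s$, satisfies $|\operatorname{supp}y|\le C|U|$.*

*Proof.* Let $w$ be the largest deficit sent by a VN outside $U$, and assume $w>0$. It suffices to show that $O(|U|)$ VNs send $w$. We can then move them into $U$ and repeat, at most $q$ times.

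An edge of deficit $w$ at a VN outside $U$ has an input of value at least $w$. Otherwise its deficit would be at most the positive part of

$$(d-1)(w-2/q)-\mu=w-(d-2)(2-w)-2/q<w.$$

Let $K=\lceil4/(\beta-\theta)\rceil$ and start from $S=U$. Suppose that some VN $v_1$ at distance more than $2K$ from $S$ sends $w$. By the previous remark, it starts a trail of $K$ edges, all of deficit $w$. We apply Theorem IV.1 in one of two ways.

- If the VNs of the trail are distinct, we use the whole trail. Then $|A|\ge K$.
- Otherwise, let $v_j=v_i$, with $i<j$, be the first repetition. We use the part from $v_{i+1}$ to $v_j$. Its first CN, $c_{i+1}$, has the second neighbor $v_i\in A$.

If $|A|\ge K$, then (1) gives $e(A)\le(\theta+2/K)|A|$. If $|A|<K$, we are in the second case. All VNs within distance one of $A$ are then within distance $2K$ of $v_1$, hence outside $U$, and (2) applies. In both cases

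$$b(S\cup A)\le b(S)+(\theta+2/K)|A|.$$

Replace $S$ by $S\cup A$ and repeat as long as possible. The final set lies in $U\cup\operatorname{supp}y$, so

$$\beta|S|\le b(S)\le d|U|+(\theta+2/K)|S|.$$

Thus $|S|\le2d|U|/(\beta-\theta)$. Every VN that sends $w$ is within distance $2K$ of $S$, so there are at most $(dD)^{2K}|S|$ of them. ∎

**Corollary IV.1.** *Under the same expansion assumption, let $dDC|U|\le s$. There is a quantized $y^*$, equal to $2$ on all edges of $U$, with $F_{\lambda_q}(y^*)\le y^*$ and $|\operatorname{supp}y^*|\le C|U|$.*

*Proof.* Let $y_0$ be $2$ on the edges of $U$ and $0$ elsewhere. Put $y_{k+1}=\max\{y_0,F_{\lambda_q}(y_k)\}$. This sequence is nondecreasing, so each term is a quantized subsolution outside $U$.

One step enlarges the support by a factor of at most $dD$. If $|\operatorname{supp}y_k|\le C|U|$, then $|\operatorname{supp}y_{k+1}|\le s$, and Theorem IV.2 improves this to $C|U|$. The sequence becomes constant, and $y^*$ is its final value. ∎

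## V. Behavior of the complete decoder

We first look at the initial iterations. A VN with no error within distance $k$ sends at least $\min\{1,(k+1)L\}$ at iteration $k$. So at iteration $k_0=\lceil1/L\rceil$, every disturbed VN is within distance $k_0$ of an error.

**Theorem V.1.** *Suppose that every set of at most $s$ VNs is deactivated, and that one of the following holds:*

*(a) $L>(d-2)/3$;*

*(b) the graph is $(s,\beta)$-expanding with $\beta>(d-2)/2$.*

*Then on the BSC the decoder converges for every pattern of at most $cs$ errors. The constant $c>0$ depends only on $d$, $D$, $L$ and, in case (b), on $\beta$.*

*Proof.* In case (a), Theorem III.2 shows that the graph is $(s,L)$-expanding, and we take $q=3$ and $\beta=L$. In case (b) we take $q=2$. In both cases $\beta>(d-2)/q$ and $L\ge\lambda_q$.

Let $U$ be the set of VNs within distance $k_0$ of an error, and put $c=(dD)^{-k_0-1}/C$. Corollary IV.1 provides $y^*$, whose support $S$ has at most $s$ VNs.

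We have $y^{(k_0)}\le y^*$. If $y^{(k)}\le y^*$, then outside $U$

$$y^{(k+1)}\le F_L(y^*)\le F_{\lambda_q}(y^*)\le y^*,$$

while on $U$ we have $y^*=2$. Therefore the VNs outside $S$ send $+1$ at all iterations $k\ge k_0$. This is the situation assumed in [1].

Let $\bar y=\limsup_k y^{(k)}$, entry by entry. Theorem III.1, with the monotonicity and continuity of $F$, gives $\bar y\le F_{-L}(\bar y)$. Since $S$ is deactivated, $\bar y=0$. Once all deficits are below $(d-2-L)/(d-1)$, they vanish at the next iteration. ∎

For small $L$, condition (b) makes the threshold test unnecessary.

**Theorem V.2.** *Let the graph be $(s,\beta)$-expanding with $\beta>(d-2)/2$. There are positive constants $c_0$, $L_0$ and $J$, depending only on $d$, $D$ and $\beta$, with the following property. Let $L\le L_0$, and let the LLRs be arbitrary in $[-L,L]$. If at most $c_0s$ VNs are disturbed at some iteration, then their number is at least halved every $J+1$ iterations from then on.*

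*In particular, on the BSC any $c_0(dD)^{-k_0}s$ errors are corrected in $k_0+O(\log s)$ iterations.*

*Proof.* Take $q=2$, so that $\lambda_q=0$ and quantized vectors have integer entries. Put $c_0=1/(dDC)$. Let $U$ be the set of disturbed VNs, and take $y^*$ from Corollary IV.1. The vectors $y^*_k=F_0^k(y^*)$ are nonincreasing in $k$.

Let $\Phi_k$ be the sum of the entries of $y^*_k$, and let $U_k$ be the set of VNs at which $y^*_{k+1}\ne y^*_k$. Then $y^*_k$ is a subsolution outside $U_k$. Theorem IV.2 gives

$$\Phi_k\le2d\,|\operatorname{supp}y^*_k|\le2dC|U_k|\le2dC(\Phi_k-\Phi_{k+1}).$$

Hence

$$|\operatorname{supp}y^*_k|\le\Phi_k\le2dC|U|\Big(1-\frac1{2dC}\Big)^k.$$

Choose $J$ so that the right side is at most $|U|/(2dD)$ for $k=J$, and set $L_0=d^{-J-1}$.

If $y\le y'+\epsilon$ entry by entry, then $F_{\boldsymbol\lambda}(y)\le F_0(y')+(d-1)\epsilon+L$. After $J$ iterations, the true deficits are therefore at most $y^*_J+d^JL$. At the next iteration, a VN at distance more than one from $\operatorname{supp}y^*_J$ sends deficit zero, because

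$$(d-1)d^JL+L\le1\le d-2.$$

At most $|U|/2$ disturbed VNs remain. The last statement follows by starting at iteration $k_0$. ∎

## VI. Limit cycles

In this Section and the next, $d=3$, $0<L<1$, and the channel is the BSC. Put $M_0=L$ and $M_{k+1}=\min\{1,2M_k+L\}$. In a regular code, $M_k$ is the error-free message at iteration $k$, and it bounds the magnitude of every message.

A *pattern* is a Tanner graph with VN degree three and CN degrees between $1$ and $D$. Its CNs of degree one are called *free*. When a pattern is decoded *in isolation*, the free CNs send $M_k$. Two VNs are *linked* if they share a CN of degree two, which simply exchanges their messages.

### A. Embedding a pattern in a regular code

We use two facts about the random $(d,D)$-regular ensemble of length $n$.

- For $\gamma<1-1/d$ there is $\alpha>0$ such that, with probability tending to one, every set $S$ of at most $\alpha n$ VNs has at least $\gamma d|S|$ neighbors ([8], see also [9, Theorem 2]). Counting edges then gives $b(S)\ge(2\gamma-1)d|S|$.
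- The girth exceeds any fixed value with probability bounded away from zero, since the numbers of short cycles are asymptotically independent Poisson variables [16].

**Theorem VI.1.** *Fix $L$, $D\ge4$ and $g$. There are $\alpha,\kappa>0$ with the following property. Let $P$ be a pattern with $|P|$ VNs and girth at least $g$, and let $n_0\ge\kappa|P|$ be a multiple of $D$. Then $P$ is contained in a $(3,D)$-regular graph $G$, of girth at least $g$ and length between $n_0$ and $2n_0$, such that:*

1. *if all errors are in $P$, the messages in $P$ evolve as in isolation;*
2. *if $b(X)\ge|X|/2$ for all $X\subseteq P$, then $G$ is $(\alpha n_0,1/2)$-expanding;*
3. *if $\tau\le-1/3$ for all sets of at most $s$ VNs of $P$, the same holds for all sets of at most $\min\{s,\alpha n_0\}$ VNs of $G$.*

*Proof.* Fix an integer $R>\max\{36,g,1/L\}$. For $\kappa$ large, the facts above, with $\gamma=5/8$, give a $(3,D)$-regular *host* graph $H$ of length $n_0$. It is $(\alpha n_0,3/4)$-expanding and has girth at least $4R+2$.

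Add to $P$ correctly received VNs, each with three free CNs, until $D$ divides $|P|$. This preserves the assumptions. The number of edges needed to bring all CNs of $P$ to degree $D$ is now $Dr$, for an integer $r\le3|P|$.

Delete $r$ CNs of $H$, and call their $Dr$ neighbors *ports*. For $\kappa$ large, a greedy choice of these CNs and the girth of $H$ ensure that distinct ports are at distance at least $2R$ in the remaining host. Use one port for each missing edge of $P$. The resulting graph $G$ has the required degrees, girth and length.

A connected host set $Y$ with $|Y|\ge R$ contains at most $|Y|/R$ ports. Indeed, the balls of radius $R-1$ around its ports are disjoint, and each contains at least $R$ of its VNs.

*1)* For an edge $(v,c)$ of a host VN, consider the non-backtracking walks that start at a CN of $P$, use only host VNs, and end with $v,c$. Let $\ell(v,c)$ be the least number of VNs on such a walk, or $\infty$ if there is none. We claim that

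$$x^{(k)}_{vc}\ge\min\{M_k,\ \ell(v,c)L\}.$$

This holds for $k=0$. Call an input of $(v,c)$ *near* if it comes from a CN of $P$, or is computed from an edge with $\ell<1/L$. Two near inputs would give either two close ports or a short cycle. So, by induction and Theorem III.1, one input equals $M_k$.

The other input is at least $-M_k$ if $\ell(v,c)=1$, and at least $\min\{M_k,(\ell(v,c)-1)L\}$ otherwise. Adding the channel value $L$ proves the claim for $k+1$. An edge from a port into $P$ has $\ell>R$, so it always carries $M_k$.

*2)* Take a set of at most $\alpha n_0$ VNs. Split it into $X\subseteq P$ and connected host components $Y$, and let $p(Y)$ count the ports in $Y$. The number of CNs with one neighbor in the set is at least

$$b(X)+\sum_Y\big(b_H(Y)-2p(Y)\big),$$

where $b_H$ is computed in $H$. If $|Y|<R$, then $Y$ and its CNs form a tree, so $b_H(Y)\ge|Y|+2$, while $p(Y)\le1$. If $|Y|\ge R$, its term is at least $(3/4-2/R)|Y|$. Each term is thus at least $|Y|/2$.

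*3)* Let $y$ be a subsolution at a level $\lambda>-1/3$, with support of the stated size. Then $\theta<2/3$. We first show that there is no trail of $R$ host VNs joined by host CNs.

Suppose there is one. Its VNs are distinct, by the girth. Raise $y$ to $2$ on the edges of the VNs of $P$, and choose providers in $P$ at the CNs of $P$. Theorem IV.1, with $S=P$, gives a connected host set $A$ with $R\le|A|\le\alpha n_0$ and

$$b_H(A)\le e(A)+p(A)\le(2/3+3/R)|A|<\tfrac34|A|.$$

This contradicts the expansion of $H$.

We return to the original $y$. A positive deficit sent by a port into $P$ would start such a trail, so there is none. The restriction of $y$ to $P$ is then a subsolution of $P$ alone, and it vanishes by assumption. Now any positive deficit in the host would start such a trail. Hence $y=0$. ∎

### B. Generating a pulse

A *tree of height $T$* is a complete binary tree of linked VNs. The leaves are at level $1$ and have two free CNs each. The root is at level $T$, and its third edge may go to any CN. Upward messages do not depend on what the root receives.

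In a *launcher*, the errors are the leaves and one child of each VN of level $3$. In a *beacon*, the errors are the VNs of levels $1$ and $2$.

**Theorem VI.2.** *There is $T_0(L)$ such that, for $T\ge T_0$, the root of a launcher sends $-1$ on its third edge at iteration $T-1$, and $M_k$ at every other iteration $k$. A beacon contains a wrong decision at each iteration $0,\dots,T-1$.*

*Proof.* An upward message of level $\ell$ at iteration $k$ depends only on upward messages with the same value of $\phi=\ell-k$. In a launcher there are four cases.

- If $\phi\ge3$, no error is met and the message is $M_k$.
- If $\phi=2$, the message at level $3$ is $L$.
- If $\phi\le0$, all messages are at least $L$, since $2u-L\ge L$ for $u\ge L$.
- If $\phi=1$, siblings at level $2$ send $-L$ and $-\min\{1,3L\}$. Level $3$ then sends $-\min\{1,3L\}<-L$.

Above level $3$ the map $u\mapsto\mathrm{sat}(2u+L)$ doubles $u+L$ until saturation. This proves the first statement.

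In a beacon, the decisions at level $k+1$ are wrong at iterations $k=0,1$. For $k\ge1$, we claim that the upward messages of level $k+1$ at iteration $k$ are at most $-u_k$, where $u_k=\min\{1,(M_k+3L)/2\}$. This holds for $k=1$, and it propagates because $2u_k-L\ge u_{k+1}$. The decision at level $k+2$ and iteration $k+1$ is then wrong, since $L-2u_k+M_k<0$. ∎

### C. Keeping a pulse alive

**Definition VI.1.** A *gate* is a rooted tree of linked VNs with given LLRs. The root has an *output* edge. Every other edge not used by a link is either an *input* edge or leads to a free CN. The *lower* edges of a VN are the two edges that do not point towards the output.

Give value $2$ to input edges and $0$ to free edges. If the lower edges of $v$ have values $f_1,f_2$, give its upper edge the value

$$f(v)=\min\{2,(f_1+f_2-1-\lambda_v)^+\}.$$

We require that:

- only VNs without children are in error, and the root has no input edge;
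- the output has value $2$;
- if $v$ has an input edge, its other lower edge has value at most $1+\lambda_v$.

Let the gate have $I$ inputs. Let input $i$ belong to a VN at depth $\delta_i$, and put $\delta=\max_i\delta_i$. The *ring* of length $\Pi\ge\delta+4$ has layers indexed by $j$ modulo $\Pi$, connected as follows.

- Each layer holds $I+2$ copies of the gate and one correctly received VN, the *observer*.
- The observer has a free CN, and is linked to the roots of copies $I+1$ and $I+2$ through their outputs.
- For $i\le I$, a *shared* CN $C_{j,i}$ joins input $i$ of all copies in layer $j$ to the output of copy $i$ in layer $j-\delta_i-1$.

We disregard messages sent to free CNs, since they have no effect.

**Theorem VI.3.** *Suppose that all messages of the isolated ring equal $+1$ from iteration $k_1$ on. Then we can add launchers and a beacon so that the resulting pattern has a wrong decision at every iteration. Its CN degrees are at most $I+4$. The number and size of the added trees depend only on the gate, $L$ and $k_1$.*

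*Proof.* Increase $k_1$ so that $M_{k_1}=1$, and put $j_0=k_1+T_0+\delta+2$. Whenever $j\ge j_0>j-\delta_i-1$, attach to $C_{j,i}$ a launcher that sends $-1$ at iteration $j-\delta_i-1$. At all other iterations it has no effect on the ring.

We claim that, for each integer $j\ge j_0$, every gate VN $v$ at depth $h$ in layer $j$ *fires* at iteration $j-h$, meaning that it sends deficit $f(v)$ upward. We also claim that the only other positive deficits in the ring after iteration $k_1$ are *echoes*. An echo has value at most $1-L$ and is sent down a link. It comes from a firing VN, from an observer that has just received two pulses, or from a root that has just received a launcher's pulse.

We check this by induction on the iteration. Each shared CN receives at most one message different from $+1$, and forwards it unchanged. Thus a VN that is due to fire receives the values of Definition VI.1 on its lower edges, and deficit zero from above. It sends $f(v)$ upward. It sends zero on its input edge, by the third requirement. If it has children it is correctly received, so it sends them at most $2-(1+L)=1-L$.

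The same bound holds for an observer. It also holds for a root reached by a launcher's pulse, whose layer has not yet fired and which has no input edge.

An echo reaches a VN either two iterations after that VN has fired, or before its first firing. Its other entering deficits are then zero. Since $1-L\le1+\lambda_v$, the echo goes no further. This proves the claim.

At iteration $j+1$, the observer of layer $j$ has total LLR $L-1-1+1<0$. A separate beacon of height $j_0+1$, whose root has a free CN, supplies wrong decisions at iterations $0,\dots,j_0$. ∎

These patterns can be given any girth $g$ at a constant cost. Color their edges properly with $D$ colors. Fix a $D$-regular bipartite graph $\Gamma$ of girth at least $g$, also properly edge-colored with $D$ colors. Replace each node $v$ by the pairs $(v,w)$ with $w\in\Gamma$. Join $(v,w)$ to $(c,w')$ when $vc$ and $ww'$ are edges of the same color.

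A cycle of this *lift* gives a closed non-backtracking walk in $\Gamma$, so its length is at least $g$. If the errors are copied to the lift, the messages are copied too. A subsolution of the lift gives a subsolution of the pattern, with no larger support, by taking maxima over copies.

## VII. Sharpness of the two constants

**Theorem VII.1.** *Let $0<L<1/3$, $N=\lceil2/(1-3L)\rceil$ and $D\ge2N+4$, and fix $g$. There are constants $\alpha>0$ and $t$, and arbitrarily long $(3,D)$-regular graphs of girth at least $g$, such that:*

- *every set of at most $\alpha n$ VNs has $\tau\le-1/3$, and is therefore deactivated;*
- *some pattern of $t$ errors leaves a wrong decision at every iteration.*

*Proof.* The gate is a path $p_1,\dots,p_N$ with root $p_N$, where $p_1$ has a free edge. Each $p_i$ has a further child $h_i$. Each $h_i$ has an input edge and a child $r_i$. Each $r_i$ has an input edge and a free edge. No VN is in error. Then

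$$f(r_i)=1-L,\qquad f(h_i)=2-2L,\qquad f(p_i)=\min\{2,\,i(1-3L)\},$$

so Definition VI.1 is satisfied, with $I=2N$ and $\delta=N+1$.

The ring has no errors, so $k_1$ does not depend on $\Pi$. Theorem VI.3 gives a pattern of size $O(\Pi)$ that fails with a number of errors independent of $\Pi$.

We now bound the thresholds in this pattern. Let $y$ be a subsolution at a level $\lambda>-1/3$, with fewer than $\Pi/(N+3)$ VNs in its support. By monotonicity we may assume $\lambda\le0$, so $2/3<\mu\le1$. We show that $y=0$.

Upward deficits vanish in the launchers and the beacon, by induction from the leaves. Also, some $N+2$ consecutive layers contain no disturbed VN. Starting after these layers, we prove layer by layer that all gate outputs vanish. When we reach layer $j$, its shared CNs can receive positive deficits only from layer $j$ itself.

Within this layer we use induction on $i$. Assume that in every copy $p_i$ receives zero from $p_{i-1}$, or from its free edge if $i=1$. Then $p_i$ sends at most $2-\mu$ to $h_i$.

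Over all copies in the layer, let $u$ be the largest deficit sent by $h_i$ to its shared CN. Let $\rho$ be the largest deficit sent by $r_i$ to $h_i$. The subsolution inequality gives, in turn,

$$u\le2-2\mu+\rho,\qquad y_{h_i\to r_i}\le2-2\mu+u,\qquad y_{r_i\to\text{shared CN}}\le(2-3\mu+u)^+.$$

The shared CN of $r_i$ receives positive deficits only from copies of $r_i$. Therefore

$$\rho\le(2-4\mu+u)^+\le(\rho+4-6\mu)^+.$$

Since $\mu>2/3$, this forces $\rho=0$, and then $u\le2-2\mu<\mu$. So $h_i$ sends zero to $p_i$, and $p_i$ sends zero upward. Both inductions are complete.

Observers now receive and send only zeros, and every deficit entering a shared CN is smaller than $\mu$. Hence each root sends zero downward, and so does each $p_i$. It follows that $u=0$, and then all remaining deficits vanish.

Finally, we lift the pattern and apply parts 1 and 3 of Theorem VI.1, with $n_0$ proportional to $\Pi$. ∎

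By Theorem III.2, these codes have minimum distance larger than $\alpha n$. Still, their frame error rate on a BSC with crossover probability $p$ is at least $p^t(1-p)^{n-t}$. As $p\to0$, their error floor thus has a slope bounded independently of $n$, and no set of size at most $\alpha n$ accounts for it in the model of [1]. For $L=7/31$ the construction applies to every $D\ge18$.

**Theorem VII.2.** *Let $0<L<1$ and $D\ge7$, and fix $g$. There are constants $\alpha>0$ and $t$, and arbitrarily long $(3,D)$-regular $(\alpha n,1/2)$-expanding graphs of girth at least $g$, on which some pattern of $t$ errors leaves a wrong decision at every iteration.*

*Proof.* The gate has a root $p$ with children $h$ and $r'$. The VN $h$ has an input edge and a child $r$. Both $r$ and $r'$ have an input edge and a free edge, and only these two VNs are in error. Then $f(r)=f(r')=1+L$ and $f(h)=f(p)=2$. Definition VI.1 is satisfied, with $I=3$ and $\delta=2$. We take $\Pi=6$.

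We first check that the isolated ring reaches $+1$. Call a message *low* if it is smaller than $L$. By Theorem III.1 and induction, all messages are at least $-L$. A correctly received VN sends a low message only if both inputs are low. A VN in error does so only if its non-free input is low. So the messages that may be low are:

| Iteration | Messages that may be low |
|---|---|
| 0 | those sent by $r$ and $r'$ |
| 1 | $r\to h$, $r'\to p$, $p\to h$ |
| 2 | from $h$ to its shared CN |
| 3 | none |

From then on, the smallest message grows by at least $\min\{2L,M_1-L\}>0$ per iteration, until it reaches $1$. Thus Theorem VI.3 applies, and we lift the resulting pattern.

Let $X$ be a set of VNs of the lift. Each gate copy is a path $r,h,p,r'$ with a free CN at both ends. If it meets $X$, at least two of its links or free CNs have a single neighbor in $X$, and it has only four VNs. Each observer has a free CN. In each added tree, $a\ge1$ VNs of $X$ have at least $a+2$ CNs of degree one, at most one of which is shared. Hence $b(X)\ge|X|/2$.

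Parts 1 and 2 of Theorem VI.1 complete the proof. ∎

## VIII. Additional properties

### A. Explicit saturation levels

The level $L_0$ of Theorem V.2 is very small. A large girth gives an explicit range.

**Theorem VIII.1.** *Let the graph be $(s,\beta)$-expanding, with girth larger than $2R$ for an integer $R$. If*

$$L<2\beta-(d-2)-4/R,$$

*then every set of at most $s$ VNs is deactivated, and the decoder corrects $\Omega(s)$ errors on the BSC.*

*Proof.* A nonzero subsolution at a level $\lambda>2-d$ has a trail of $R$ distinct VNs. If its support has at most $s$ VNs, Theorem IV.1 with $S=\emptyset$ gives $\beta\le\theta+2/R$. This reads $\lambda\le d-2-2\beta+4/R$. Hence all these sets have thresholds below $-L$, and Theorem V.1(b) applies. ∎

Vertex expansion $\gamma$ gives $\beta=(2\gamma-1)d$, so Theorem V.2 applies whenever $\gamma>3/4-1/(2d)$. Random regular graphs meet this condition for every $d\ge3$. With large girth they also meet the assumptions of Theorem VIII.1, with $s$ linear in $n$, for any given $L<d-2$.

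### B. Soft channels and punctured codes

Theorem V.2 does not restrict the signs of the LLRs. It therefore covers soft channels and punctured VNs.

**Corollary VIII.1.** *Under the assumptions of Theorem V.2, let the LLRs be independent random variables in $[-L,L]$. Suppose that the expected number of disturbed VNs at iteration $k$ is at most $c_0s/2$. Then the decoder fails to converge with probability at most*

$$\exp\Big(-\frac{c_0^2s^2}{2n(dD)^{2k}}\Big).$$

*Proof.* Changing one LLR changes the number of disturbed VNs at iteration $k$ by at most $(dD)^k$. By the bounded differences inequality [17], this number exceeds $c_0s$ with at most the stated probability. Otherwise Theorem V.2 gives convergence. ∎

For $s$ linear in $n$ and fixed $k$, this bound decays exponentially with the block length.

## IX. Conclusions

We have related the thresholds of isolated sets to the complete parallel MS decoder on the BSC. For column weight three and bounded check degrees, deactivating all sets up to size $s$ guarantees the correction of $\Omega(s)$ errors when $L>1/3$. When $L<1/3$ it may guarantee no more than a constant number, because a wrong pulse can keep moving through sets that are each harmless. Unique-neighbor expansion above $1/2$ restores the guarantee, and for small $L$ it suffices by itself. Expansion equal to $1/2$ does not suffice by itself for any $L<1$.

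The constants in our bounds are far from those needed at practical lengths. The level $L=1/3$, sharpness for larger column weights, and sequential schedules remain open.
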